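# Multilevel Schwarz methods in $W^{1,p}$: sharp iteration counts for the model problem

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask how many steps of the multilevel diagonal scaling (BPX) preconditioner are needed to reduce the gradient of the error in $L^p$, $2\le p\le\infty$, by a factor $\varepsilon$. The problem is Poisson's equation on the unit cube, with multilinear elements on $L$ uniform dyadic grids. For every finite $p$, a suitably damped iteration converges uniformly in $L$. For $p=\infty$, no Krylov method does. If $p$ exceeds a constant and $e^{-L}\le\varepsilon\le c/\min(p,L)$, the optimal number of steps has the exact order
$$\min\{p\log(1/\varepsilon),\ \sqrt{L\log(1/\varepsilon)}\}.$$
The lower bound holds for one fixed smooth right hand side. The upper bound is attained by a Taylor polynomial of the exponential function. For the same right hand side and the same $p$, the conjugate gradient error is exponentially large in the step number for a number of steps proportional to $L$, although the condition number is bounded.

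*Mathematics Subject Classification (2020):* 65F10, 65N30, 65N55

## 1. Introduction

The preconditioner of Bramble, Pasciak and Xu [2] and the multilevel additive Schwarz methods have condition numbers that are bounded independently of the number of levels $L$. This was proved by Oswald [10] and Zhang [15]. It follows that $O(\log(1/\varepsilon))$ iterations give the gradient of the discrete solution to relative accuracy $\varepsilon$ in $L^2$. Fluxes and stresses, however, are often needed pointwise. For the gradient in $L^p$, $p>2$, the energy estimate and an inverse inequality only give $O(L+\log(1/\varepsilon))$ iterations.

Convergence in other norms has been studied for related methods. Reusken [12] analyzed multigrid in the maximum norm, and the recent paper [16] treats two-grid and W-cycle iterations in $L^p$ and $W^{1,p}$. For additive Schwarz preconditioners and the Euclidean norm, see Cai and Zou [6] and Sarkis and Szyld [13]. We know of no corresponding $W^{1,p}$ theory for additive multilevel methods. It is not a formal consequence of the energy estimate. Indeed, the multilevel Schwarz operator is the frame operator of a wavelet-type system, and examples of Tchamitchian and Lemarié show that such operators can be invertible on $L^2$ but not on $L^p$; see Bui and Laugesen [4].

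In this paper, we determine how far the result of [15] extends in this direction, for multilevel diagonal scaling with multilinear elements on uniform grids of the unit cube. It extends to every finite $p\ge2$, and it fails at $p=\infty$. At the endpoint, with a fixed small tolerance, every Krylov method needs at least $c\sqrt L$ steps, and $C\sqrt{L\log L}$ steps suffice. The conjugate gradient method needs order $L$ steps. For tolerances between $e^{-L}$ and $c/L$, the optimal count is exactly of order $\sqrt{L\log(1/\varepsilon)}$. The same law governs polynomial approximation of the Boolean OR function [3], although we do not use that result.

The following picture motivates the proofs. A coarse finite element function has kinks along the coarse grid planes, and every finer level responds with a kink of comparable size. On these kinks, the Schwarz operator resembles summation over the levels. The energy norm discounts the fine levels geometrically, but the $W^{1,\infty}$ norm does not.

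In Sect. 2, we describe the method and its Fourier representation. In Sect. 3, we estimate its resolvent in $W^{1,p}$. The upper bound for the number of steps is derived in Sect. 4, and the lower bounds in Sect. 5.

## 2. Multilevel diagonal scaling

Let $\Omega=(0,1)^d$, $L\ge2$ and $h_l=2^{-l}$. The cubes of the grid $h_l\mathbb Z^d$, $1\le l\le L$, are the *cells* of level $l$. Let $V^l$ be the space of continuous, complex valued functions that are multilinear on these cells and vanish on $\partial\Omega$. Its nodal basis is $\{\phi^l_x\}$. With $a(u,y)=\int\nabla u\cdot\nabla\bar y$, let $u_h\in V^L$ be the Galerkin solution of $-\Delta u=f$. The multilevel diagonal scaling operator $P$ of [15, Sect. 4] is given by
$$T_lu=\sum_x\frac{a(u,\phi_x^l)}{a(\phi_x^l,\phi_x^l)}\phi_x^l,\qquad P=\sum_{l=1}^LT_l,\qquad P_{>l}=\sum_{j>l}T_j .$$
On these grids, $P$ is a constant multiple of the BPX operator. The function $Pu_h$ can be computed from $f$.

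**Algorithm 2.1 (Krylov method).** Choose, by any rule, $u^k\in\operatorname{span}\{Pu_h,\dots,P^ku_h\}$.

The error is $u_h-u^k=q(P)u_h$, where $q$ is a polynomial of degree at most $k$ with $q(0)=1$. We write $|u|_p=\|\nabla u\|_{L^p}$, and $\|\cdot\|_p$ for the induced operator norm. Let $k(p,\varepsilon)$ be the least degree of a polynomial with $q(0)=1$ and $\|q(P)\|_p\le\varepsilon$.

All constants are positive and depend only on $d$. We write $\asymp$ for a two-sided bound. By the inverse inequality,
$$|u|_r\le |u|_p\le C2^{dL/r}|u|_r,\qquad u\in V^L,\quad 2\le r\le p\le\infty. \tag{1}$$

In the proofs, we work on the torus $(\mathbb R/2\mathbb Z)^d$. Let $\tilde V^l$ be the space of all continuous periodic functions that are multilinear on the cells of level $l$, taken modulo constants. We define $T_l$ on $\tilde V^L$ by summing over all nodes of the torus. Odd reflection in each variable embeds $V^l$ in $\tilde V^l$. It commutes with $T_l$, since $a(u,\phi_x^l)=0$ when $u$ is odd and $x$ lies on a plane of reflection. Upper bounds on the torus therefore hold on $\Omega$.

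Let $E_l$ be the $a$-orthogonal projection onto $\tilde V^l$, and let $E_0=0$. We recall the energy estimates of [15] in periodic form.

**Lemma 2.1.** *We have $|(E_l-E_{l-1})u|_2^2\le Ca(T_lu,u)$ and $a(Pu,u)\le C_0|u|_2^2$.*

*Proof.* Let $u_l=(E_l-E_{l-1})u$, normalized to have mean zero. Nitsche's argument, or Poincaré's inequality if $l=1$, gives $\|u_l\|_{L^2}\le Ch_l|u_l|_2$. Expanding $u_l$ in the nodal basis, we get
$$|u_l|_2^2=a(u,u_l)\le Ca(T_lu,u)^{1/2}|u_l|_2 .$$
Next, $T_lu_j=0$ for $j>l$. For $j\le l$, the function $u_j$ is harmonic in each cell of level $j$, so only nodes on the boundaries of these cells contribute to $T_lu_j$. Hence $a(T_lu_j,u_j)\le C2^{j-l}|u_j|_2^2$, and
$$a(T_lu,u)^{1/2}\le C\sum_{j\le l}2^{(j-l)/2}|u_j|_2.$$
Square and sum over $l$. □

We need two elementary facts about locality. For a cell $Q$, let $NQ$ be the concentric cube with $N$ times the side length. For any cube $S$, let $\langle g\rangle_{r,S}=(|S|^{-1}\int_S|g|^r)^{1/r}$.

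First, the operators $T_j$, $j\ge l$, are *$l$-local*: if $\nabla u=0$ on a cube, then the gradient of the image vanishes on that cube outside a boundary layer of width $2h_l$.

Second, let $Q$ have level $l$, let $N\le9$ be odd with $(N+2)h_l<2$, and let $u\in\tilde V^j$, $j\ge l$. Then there is a *cut-off* $u^\sharp\in\tilde V^j$ with
$$\nabla u^\sharp=\nabla u\ \text{ on }NQ,\qquad |u^\sharp|_2\le C\|\nabla u\|_{L^2((N+2)Q)} . \tag{2}$$
To construct it, subtract from $u$ its mean over $(N+2)Q$. Multiply by the level $l$ function that is one at the nodes of $NQ$ and zero at all other nodes, and interpolate on level $j$. The bound follows from Poincaré's inequality.

We now apply the classical aliasing analysis [8] to all levels at once. A *class* of level $l$ is a residue class $v\subset\mathbb Z^d$ modulo $2^{l+1}$. If $l<L$, it has $2^d$ *children* of level $l+1$. The classes of level $L$ are *leaves*. For $n\in v$, put $\theta_v=\pi h_ln$ modulo $2\pi$, and let $|\theta_v|$ be its distance from zero in the maximum norm.

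Let $e_v\in\tilde V^l$ interpolate $\exp(i\pi n\cdot x)$. Its Fourier coefficients vanish outside $v$, and
$$\hat e_v(n)=\hat\phi(\pi h_ln)\quad(n\in v),\qquad \hat\phi(\xi)=\prod_{j=1}^d\frac{\sin^2(\xi_j/2)}{(\xi_j/2)^2}. \tag{3}$$
Consequently,
$$e_v=\sum_{w\text{ child of }v}m(\theta_w)e_w,\qquad m(\theta)=\prod_j\cos^2(\theta_j/2). \tag{4}$$
The stiffness matrix of level $l$ is diagonal in the basis $\{e_v\}$. Therefore $T_l=\sum_vT_v$, where $T_v$ is $\sigma_v$ times the $a$-orthogonal projection onto $e_v$, and
$$\sigma_v=\frac1d\sum_j(1-\cos\theta_{v,j})\prod_{j'\ne j}\Big(1+\frac{\cos\theta_{v,j'}}2\Big)\asymp|\theta_v|^2,\qquad |e_v|_2\asymp\frac{|\theta_v|}{h_l}.$$
For the zero class, $e_v$ is constant and $T_v=0$.

Let $H_v$ be the span of the $e_w$ for the leaves $w\subset v$. On $H_v$, put
$$P_v=\sum_{w\subset v}T_w,\qquad P_v'=P_v-T_v ,$$
where the sum runs over $v$ and all its descendants. Thus $P_v'$ is the direct sum of the $P_w$ over the children of $v$.

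We call $v$ *oscillatory* if $|\theta_v|\ge\pi/2$. For such a class, of level $l$, and for $u\in H_v$, we have $|E_lu|_2^2\le Ca(T_vu,u)$. Lemma 2.1 therefore gives
$$c_0\le P\le C_0,\qquad c_0\le P_v\le C_0\quad\text{for oscillatory }v. \tag{5}$$

For a nonzero class $v$ and $s\in\mathbb C$, define the rational functions
$$g_v(s)=\sigma_v\frac{a((s+P_v')^{-1}e_v,e_v)}{a(e_v,e_v)},\qquad \kappa_v=\frac1{1+g_v},\qquad y_v=s(s+P_v)^{-1}e_v .$$

**Lemma 2.2.** *We have $\kappa_v=\det(s+P'_v)/\det(s+P_v)$. For a leaf, $y_v=\kappa_ve_v$. Otherwise,*
$$y_v=\kappa_v\sum_{w\text{ child of }v}m(\theta_w)y_w . \tag{6}$$
*Hence $\hat y_v(n)=\hat e_v(n)\prod_{w:\,n\in w\subset v}\kappa_w$.*

*Proof.* The operator $T_v$ has rank one and range spanned by $e_v$. The formulas for a rank one update give the determinant identity and $(s+P_v)^{-1}e_v=\kappa_v(s+P_v')^{-1}e_v$. Now use (4) and induction. □

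## 3. Resolvent estimate

By (5), the eigenvalues of $P$ lie in a fixed interval. In $W^{1,p}$, the role of this interval is taken by a truncated disc of diameter proportional to $p$.

**Theorem 3.1.** *There are constants $c_1,C_*,C$ with the following property. Let $2\le p<\infty$ and*
$$D_p=\{\lambda:\ \operatorname{Re}\lambda>c_1,\ |\lambda|^2<C_*p\operatorname{Re}\lambda\}.$$
*Then, for all $L$ and all $\lambda\notin D_p$,*
$$\|(\lambda-P)^{-1}\|_p\le Cp^{2+d/2}(1+|\lambda|)^{-1}.$$

We shall prove an interior regularity estimate for the equation $(s+P)u=0$, and then apply a stopping time argument.

We first replace the coarse levels by a local operator. Let $Z_lu=\sum_xh_l^{-d}(\int u\phi_x^l)\phi_x^l$ for $l<L$, let $Z_L=I$, and put
$$M_l=P_{>l}+\beta Z_l,\qquad R_l=(s+M_l)^{-1}.$$
The decay estimate below is obtained by the method of Demko, Moss and Smith [7].

**Lemma 3.1.** *There are constants $\beta$ and $C_1$ such that $\|M_l\|_2\le C_1$, and such that the following holds whenever $\operatorname{Re}s\ge-\beta/4$ or $|s|\ge2C_1$. We have $\|R_l\|_2\le C/(1+|s|)$. Moreover, if $Q$ has level $l$ and $\nabla F=0$ on $3Q$, then*
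$$\|\nabla R_jF\|_{L^2(Q)}\le C\exp(-c2^{j-l})\frac{|F|_2}{1+|s|},\qquad l\le j\le L.$$

*Proof.* The quasi-interpolant $Z_l$ is $l$-local, preserves constants, and is bounded in $|\cdot|_2$. Let $l<L$. For $v$ of level $l$, it multiplies $e_v$ by $\prod_j(2+\cos\theta_{v,j})/3=1-O(\sigma_v)$. Hence
$$|(I-Z_l)E_lu|_2^2\le Ca(T_lu,u)\le Ca(T_{l+1}u,u),$$
where the last step uses the expansion of $\phi_x^l$ in the basis of level $l+1$. By Lemma 2.1, $|(I-E_l)u|_2^2\le Ca(P_{>l}u,u)$. We can therefore choose $\beta$ so that
$$\beta|u-Z_lu|_2^2\le a(P_{>l}u,u).$$
This inequality is trivial for $l=L$. It implies
$$\operatorname{Re}a(M_lu,u)\ge a(P_{>l}u,u)+\beta|u|_2^2-\beta|u-Z_lu|_2|u|_2\ge\tfrac\beta2|u|_2^2 .$$
Take $\omega=s$ if $|s|\ge2C_1$, and $\omega=36C_1^2/\beta$ otherwise. In both cases $|\omega|\asymp1+|s|$, and $G_j=I-\omega^{-1}(s+M_j)$ satisfies $\|G_j\|_2\le1-c$. Thus $R_j=\omega^{-1}\sum_{\nu\ge0}G_j^\nu$. Since $G_j$ is $j$-local, $\nabla G_j^\nu F$ vanishes on $Q$ when $2\nu h_j\le h_l$. □

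The next lemma is the central step. The products in Lemma 2.2 have up to $L$ factors, so we cannot afford to lose a constant on each factor.

For $r\ge2$, call $s$ *$r$-admissible* if either
$$\operatorname{Re}s\ge-c_1,\qquad\text{or}\qquad |s|\ge C_2\ \text{ and }\ |\operatorname{Re}(1/s)|\le c_2/r .$$
Here $C_2=\max(4C_0,2C_1)$. The small constants $c_1\le\min(c_0,\beta)/4$ and $c_2$ are fixed in the following proof.

**Lemma 3.2.** *Let $v$ be oscillatory of level $l$, and let $s$ be $r$-admissible. The $n$th Fourier coefficient of $(s+P_v)^{-1}e_v$ has modulus at most*
$$C(1+|s|)^{-1}(1+h_l|n|)^{1/(2r)}\,\hat e_v(n).$$

*Proof.* Consider the path from $v$ to the leaf containing $n$. Divide it into blocks, starting a new block at each oscillatory class. Let $v_0\supset\dots\supset v_b$ be a block, and put
$$K=\prod_{j=0}^b\kappa_{v_j},\qquad Y=\sum_{j=0}^bT_{v_j}.$$
Since $v_1,\dots,v_b$ are not oscillatory, $|\theta_{v_j}|=2^{-j}|\theta_{v_0}|$. Hence $\operatorname{tr}Y\le C$, whatever the length of the block.

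The operator $P_{v_0}-\sum_{j'<j}T_{v_{j'}}$ has $P_{v_j}$ as a direct summand. The determinants in Lemma 2.2 therefore telescope:
$$K(s)=\frac{\det(s+P_{v_0}-Y)}{\det(s+P_{v_0})}=\det\big(I-(s+P_{v_0})^{-1}Y\big).$$
It follows that $|K(s)|\le\exp(\|(s+P_{v_0})^{-1}\|_2\operatorname{tr}Y)$. By (5), $K$ is analytic and uniformly bounded where $\operatorname{dist}(-s,[c_0,C_0])\ge c_0/2$, including the point at infinity. Cauchy's estimate shows that $K$ is uniformly Lipschitz as a function of $1/s$ for $|s|\ge C_2$, and that
$$|K'(s)|\le C(1+|s|)^{-2},\qquad \operatorname{Re}s\ge-c_0/4 . \tag{7}$$

By the spectral theorem, $g_w(s)=\sigma_w\int(s+\lambda)^{-1}d\mu_w(\lambda)$, where $\mu_w$ is a probability measure on $[0,C_0]$. Thus $\operatorname{Re}g_w\ge0$ and $|\kappa_w|\le1$ for $\operatorname{Re}s\ge0$, $s\neq0$. On the imaginary axis we also have
$$\operatorname{Re}g_w+|\operatorname{Im}g_w|\ge\sigma_w(C_0^2+|s|^2)^{-1/2},\qquad |1+g_w|^2\ge1+|g_w|^2 .$$
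Since $\sigma_{v_0}\ge c$, this gives $|K(s)|\le1-c(1+|s|)^{-2}$ for $\operatorname{Re}s=0$. This margin has the same decay as the derivative in (7). Hence, for small $c_1$,
$$|K(s)|\le1,\qquad \operatorname{Re}s\ge-c_1 .$$

The last block ends in a leaf $w$, where $\kappa_w=s/(s+\sigma_w)$ and $\sigma_w>0$. Letting $s\downarrow0$, we see that $K(0)=0$ for this block. By (7), it satisfies $|K(s)/s|\le C/(1+|s|)$. Lemma 2.2 now proves the assertion for $\operatorname{Re}s\ge-c_1$.

For $|s|\ge C_2$, the Lipschitz bound in $1/s$ and the bound on the imaginary axis give $|K(s)|\le1+C|\operatorname{Re}(1/s)|$. A class of level $j$ containing $n$ can be oscillatory only if $h_j|n|\ge1/2$. There are therefore at most $2+\log_2(1+h_l|n|)$ blocks. The assertion follows if $c_2$ is small. □

**Lemma 3.3.** *Let $2\le r<\infty$, let $s$ be $r$-admissible, and let $u\in\tilde V^L$ satisfy $(s+P_{>l})u\in\tilde V^l$. Then*
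$$|u|_r\le Cr\,h_l^{d/r-d/2}|u|_2 .$$

*Proof.* Write $u=\sum u_v$, with $u_v\in H_v$ and $v$ of level $l$. Then $(s+P_v')u_v=\alpha e_v$ for a scalar $\alpha$ depending on $v$.

Fix $v$, and choose $n_0\in v$ with $\pi h_ln_0\in[-\pi,\pi]^d$. For $l\le j\le L$, let $v_j$ be the class of level $j$ containing $n_0$. Every child $w\ne v_{j+1}$ of $v_j$ is oscillatory. The space $H_v$ is the orthogonal sum of these spaces $H_w$ and the span of $e_{v_L}$. Let $\Pi_w$ be the projection onto $H_w$. For such a child of $v_j$,
$$(s+P_w)\Pi_wu=\Pi_w\Big(\alpha e_v-\sum_{j'=l+1}^{j}T_{v_{j'}}u_v\Big). \tag{8}$$
If $n_0=0$, the right hand side vanishes, and $u_v=0$ by (5).

Let $n_0\ne0$. Then $|e_{v_{j'}}|_2\asymp|n_0|$ for all $j'$. Hence $|\alpha|\le C(1+|s|)|u_v|_2/|n_0|$, and
$$T_{v_{j'}}u_v=\alpha_{j'}e_{v_{j'}},\qquad |\alpha_{j'}|\le C4^{l-j'}|u_v|_2/|n_0| .$$
By (3) and (4), on the class $v_{j'}$ we have $\hat e_{v_{j'}}=\gamma\hat e_v$, with $\gamma=\hat\phi(\pi h_{j'}n_0)/\hat\phi(\pi h_ln_0)\le C$. The right hand side of (8) is therefore a multiple of $\Pi_we_v$, with a coefficient of modulus at most $C(1+|s|)|u_v|_2/|n_0|$. Since $\Pi_we_v$ is a multiple of $e_w$, Lemma 3.2 gives
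$$|\hat u(n)|\le C\frac{|u_v|_2}{|n_0|}(1+h_l|n|)^{1/(2r)}\hat e_v(n) \tag{9}$$
for $n\in w$. The coefficient of $e_{v_L}$ in $u_v$ has modulus at most $C|u_v|_2/|n_0|$. Thus (9) holds for all $n\in v$.

Write $n=n_0+2^{l+1}\nu$. For $\nu\ne0$, (3) gives $\hat e_v(n)\le C|\theta_v|^2\prod_j(1+|\nu_j|)^{-2}$. Consequently, for all $\nu$,
$$|n||\hat u(n)|\le C|u_v|_2\,b(\nu),\qquad b(\nu)=(1+|\nu|)^{1+1/(2r)}\prod_j(1+|\nu_j|)^{-2}.$$
Let $r'=r/(r-1)$. Bound the first factor of $b$ by $C\sum_j(1+|\nu_j|)^{1+1/(2r)}$. Since $(1-\frac1{2r})r'=1+\frac1{2r-2}$, we get $\|b\|_{\ell^{r'}}\le Cr$. The Hausdorff–Young inequality yields
$$|u|_r\le Cr\Big(\sum_v|u_v|_2^{r'}\Big)^{1/r'}.$$
There are $(2/h_l)^d$ classes, so Hölder's inequality completes the proof. □

**Lemma 3.4.** *Let $2\le r<\infty$, let $s$ be $2r$-admissible, and let $Q$ be a cell of level $l\ge3$. If $u\in\tilde V^L$ and $\nabla(s+P)u=0$ on $5Q$, then*
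$$\langle\nabla u\rangle_{r,Q}\le Cr^{1+d/2}\langle\nabla u\rangle_{2,11Q}.$$

*Proof.* Put $A=\|\nabla u\|_{L^2(11Q)}$, and let $u^\sharp$ be the cut-off (2) with $N=9$. By locality, $(s+M_l)u^\sharp$ has on $5Q$ the same gradient as
$$\beta Z_lu-\sum_{j\le l}T_ju\in\tilde V^l .$$
Let $U\in\tilde V^l$ be the cut-off of this function with $N=3$, and let $F=(s+M_l)u^\sharp-U$. Then $\nabla F=0$ on $3Q$, and $|U|_2+|F|_2\le C(1+|s|)A$. We have
$$u^\sharp=\sum_{j=l}^Lu_j+R_LF,\qquad u_l=R_lU,\qquad u_j=(R_{j-1}-R_j)F\quad(j>l).$$
The gradient of $R_LF=F/(s+\beta)$ vanishes on $Q$.

The definition of $M_j$ shows that $(s+P_{>j})u_j\in\tilde V^j$. Lemmas 3.1 and 3.3 give
$$\langle\nabla u_j\rangle_{2,Q}\le C\exp(-c2^{j-l})|Q|^{-1/2}A,\qquad \langle\nabla u_j\rangle_{2r,Q}\le Cr2^{(j-l)d/2}|Q|^{-1/2}A .$$
By Hölder's inequality, with weight $1/(r-1)$ on the first bound,
$$\langle\nabla u_j\rangle_{r,Q}\le Cr2^{(j-l)d/2}\exp(-c2^{j-l}/r)|Q|^{-1/2}A .$$
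Summing over $j$ proves the lemma. □

The passage from interior regularity to $W^{1,p}$ estimates goes back to Caffarelli and Peral [5]. To obtain constants polynomial in $p$, we use the sparse form of the argument, following Lerner [9] and Bernicot, Frey and Petermichl [1].

*Proof of Theorem 3.1.* For large $C_*$, the condition $\lambda\notin D_p$ implies that $s=-\lambda$ is $8p$-admissible. Put $S=(1+|s|)(s+P)^{-1}$. By (5), $\|S\|_2\le C$. By (1), we may assume that $L\ge3$.

Suppose first that $p\ge4$. Let $r=2p$ and $y\in\tilde V^L$. For a cell $Q$ of level at least 3, let $y_Q$ be the cut-off of $y$ with $N=5$, and put
$$u_Q=Sy_Q,\qquad A_Q=\langle\nabla y\rangle_{2,7Q}.$$
Then $|u_Q|_2\le C|Q|^{1/2}A_Q$.

The *successors* of $Q$ are the maximal cells $Q'\subsetneq Q$ for which
$$\langle\nabla u_Q\rangle_{2,11Q'}+A_{Q'}>C'A_Q . \tag{10}$$
Let $\mathcal M$ be the Hardy–Littlewood maximal operator. Apply its weak type inequality to $|\nabla u_Q|^2+1_{7Q}|\nabla y|^2$. For a large constant $C'$, it shows that the successors cover at most half of $Q$.

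By comparison with the parent cell, the left hand side of (10) is at most $CA_Q$ for each successor. Since $\nabla(y_Q-y_{Q'})=0$ on $5Q'$, Lemma 3.4 gives
$$\langle\nabla(u_Q-u_{Q'})\rangle_{r,Q'}\le Cp^{1+d/2}A_Q .$$
The rest of $Q$ consists of cells of level $L$ on which the $L^2$ average of $\nabla u_Q$, and hence its maximum, is at most $CA_Q$. Therefore
$$1_Q\nabla u_Q=b_Q+\sum_{Q'}1_{Q'}\nabla u_{Q'},\qquad \operatorname{supp}b_Q\subset Q,\quad \langle b_Q\rangle_{r,Q}\le Cp^{1+d/2}A_Q .$$

Start with a cell $Q_0$ of level 3 and iterate. We obtain a finite sum $1_{Q_0}\nabla u_{Q_0}=\sum b_Q$. The parts of the selected cells $Q$ not covered by their successors are disjoint, and each has measure at least $|Q|/2$. For $g\in L^{p'}$, it follows that
$$\begin{aligned}\int_{Q_0}|\nabla u_{Q_0}||g|&\le Cp^{1+d/2}\sum|Q|A_Q\langle g\rangle_{r',Q}\\&\le Cp^{1+d/2}\int(\mathcal M|\nabla y|^2)^{1/2}(\mathcal M|g|^{r'})^{1/r'}\le Cp^{2+d/2}|y|_p\|g\|_{L^{p'}} .\end{aligned}$$
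Here we used that $\mathcal M$ has norm at most $C$ on $L^{p/2}$, and at most $Cp$ on $L^{p'/r'}$, since $p'/r'=1+1/(2p-2)$.

By Lemma 3.4, we also have $\langle\nabla(Sy-u_{Q_0})\rangle_{p,Q_0}\le Cp^{1+d/2}|y|_2$. Summing over the $16^d$ cells $Q_0$ proves the theorem for $p\ge4$.

For $2\le p\le4$, let $\mathcal I$ be a projection of Scott–Zhang type [14] onto $\tilde V^L$, stable in $|\cdot|_2$ and $|\cdot|_4$. Since $s$ is 16-admissible, the map $F\mapsto\nabla S\mathcal I\Delta^{-1}\operatorname{div}F$ is uniformly bounded on periodic vector fields in $L^2$ and in $L^4$. It sends $\nabla y$ to $\nabla Sy$. Apply the Riesz–Thorin theorem. □

## 4. An optimal polynomial iteration

By Theorem 3.1 and Cauchy's formula on $\partial D_r$, every entire function $F$ satisfies
$$\|F(P)\|_r\le Cr^{3+d/2}\sup_{D_r}|F|,\qquad 2\le r<\infty. \tag{11}$$

**Theorem 4.1.** *Let $2\le p<\infty$ and $\tau=1/(C_*p)$. For all $L$ and $k$,*
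$$\|(I-\tau P)^k\|_p\le Cp^{3+d/2}e^{-ck/p}.$$

*Proof.* On $D_p$, we have $|1-\tau\lambda|^2\le1-\tau\operatorname{Re}\lambda\le1-c_1\tau$. Apply (11). □

When $p$ is large, a different polynomial gives a better bound.

**Algorithm 4.1.** Given $2\le p\le\infty$ and $0<\varepsilon<1$, put
$$\bar p=\min(p,L),\quad \Lambda=\log(\bar p/\varepsilon),\quad t=C_3\Lambda,\quad r=\min\{\bar p,\max(2,\sqrt{L/t})\},\quad k=\lceil C_4rt\rceil .$$
Use Algorithm 2.1 with $q(\lambda)=\sum_{j=0}^k(-t\lambda)^j/j!$.

**Theorem 4.2.** *For sufficiently large constants $C_3$ and $C_4$, Algorithm 4.1 satisfies $\|q(P)\|_p\le\varepsilon$. Thus, for $2\le p\le\infty$ and $0<\varepsilon<1$,*
$$k(p,\varepsilon)\le C\min\{p\Lambda,\ \Lambda+\sqrt{L\Lambda}\}.$$

*Proof.* By (1), $\|X\|_p\le C\|X\|_{\bar p}$ for every operator $X$. Hence (11) gives
$$\|e^{-tP}\|_p\le C\bar p^{\,3+d/2}e^{-c_1t}\le\varepsilon/2 .$$
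On $D_r$ we have $|\lambda|\le C_*r$. For large $C_4$, this implies
$$|e^{-t\lambda}-q(\lambda)|\le\sum_{j>k}(eC_*rt/j)^j\le2^{-(d+1)k}.$$
If $r<\bar p$, then $L/r\le rt\le k$. So (1) gives $\|X\|_p\le C2^{dk}\|X\|_r$, and this also holds if $r=\bar p$. Using (11) again,
$$\|e^{-tP}-q(P)\|_p\le C\bar p^{\,3+d/2}2^{-k}\le\varepsilon/2 .\qquad\square$$

## 5. Lower bounds

In this section, the right hand side is $f(x)=\prod_j\sin\pi x_j$.

**Theorem 5.1.** *There is a constant $p_0\ge2$ with the following property. Let $k\ge1$, $p\le\infty$, and $\varrho=\min(p,L/k)\ge p_0$. For this $f$, every iterate of Algorithm 2.1 satisfies*
$$|u_h-u^k|_p\ge c\,e^{-Ck/\varrho}|u_h|_p . \tag{12}$$
*The $k$th preconditioned conjugate gradient iterate, started from zero, satisfies*
$$|u_h-u^k|_p\ge c\,(2\varrho/p_0)^{k-1}|u_h|_p . \tag{13}$$

We shall construct approximate left eigenvectors of $P$ for all $\lambda$ in a large disc. They vary exponentially with the level, like the pseudo-eigenvectors of Toeplitz matrices [11].

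Let $v_l$ now denote the class of level $l$ containing $\mathbf 1=(1,\dots,1)$, and put $e_*=e_{v_L}$. The projection onto $H_{v_1}$ is
$$\Pi u(x)=4^{-d}\sum_{\nu\in\{0,1,2,3\}^d}i^{-\mathbf 1\cdot\nu}u(x+\nu/2).$$
It commutes with $P$, preserves each $\tilde V^l$, and does not increase $|\cdot|_p$. The solution $u_h$ is a nonzero multiple of the interpolant of $f$, and $\Pi$ maps this interpolant to $(2i)^{-d}e_*$. Hence, for every polynomial $q$,
$$|q(P)e_*|_p\le C|q(P)u_h|_p/|u_h|_p . \tag{14}$$

Let $\mathcal B_l$ be the set of classes of level $l$ that contain a point $(n_1,1,\dots,1)$ with $n_1\equiv1$ modulo 4. We identify $v\in\mathcal B_l$ with the point $\vartheta_v=\theta_{v,1}$ of the circle. For $l<L$, each such class has two children $w,w'$ in $\mathcal B_{l+1}$. They correspond to the two solutions of $2\vartheta=\vartheta_v$.

Define a linear functional $\Phi$ by
$$\Phi(e_w)=2^L\sin^2(\vartheta_w/2)\quad(w\in\mathcal B_L),\qquad \Phi(e_w)=0\quad\text{for the other leaves}.$$
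It is a weighted mean of the jumps of $\partial_1u$ across the planes $x_1\in\frac12\mathbb Z$. By (4) and induction,
$$\Phi(e_v)=\gamma_l2^l\sin^2(\vartheta_v/2)\quad(v\in\mathcal B_l),\qquad \gamma_l=\prod_{j=l+1}^L\cos^{2d-2}(\pi h_j/2)\asymp1 .$$
In this computation, each of the two children contributes exactly one half of $\Phi(e_v)$.

We put $z=1/\lambda$ and $s=-\lambda$, so that $y_v=(I-zP_v)^{-1}e_v$. Throughout, $|z|\le z_0$, where $z_0$ is a sufficiently small constant.

**Lemma 5.1.** *For $v\in\mathcal B_l$, we have $\Phi(y_v)=\Phi(e_v)\exp\psi_v$, where the function $\vartheta_v\mapsto\psi_v$ has Lipschitz constant at most $C|z|$. Its mean $\Psi_l$ over $\mathcal B_l$ satisfies*
$$\Psi_l-\Psi_{l+1}=\delta_lz+O(|z|^2),\qquad \Psi_{L+1}=0, \tag{15}$$
*with real numbers $c\le\delta_l\le C$.*

*Proof.* We have $g_v=-\sum_{j\ge0}z^{j+1}\sigma_v^{(j)}$, where $\sigma_v^{(j)}$ is the eigenvalue of $T_lP_{>l}^j$ on $e_v$. On the nodal values of level $l$, this operator is a convolution with a stencil of radius at most $j+3$. Its eigenvalues, and hence its stencil coefficients, are bounded by $C_0^{j+1}$. Thus $\sigma_v^{(j)}$ has Lipschitz constant at most $C^{j+1}$ in $\theta_v$. It follows that $\log\kappa_v=z\sigma_v+O(|z|^2)$, and that $\log\kappa_v$ has Lipschitz constant at most $C'|z|$.

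By (6), we can take $\psi_v=\log\kappa_v$ on the leaves, and otherwise
$$\psi_v=\log\kappa_v+\frac{\psi_w+\psi_{w'}}2+\log\cosh\frac{\psi_w-\psi_{w'}}2 . \tag{16}$$
Suppose that the Lipschitz constant on level $l+1$ is at most $4C'|z|$. The argument of $\log\cosh$ is then $O(|z|)$, and so lies in a disc on which $|\tanh|\le1/2$. The children of two classes can be paired at half the distance of their parents. The Lipschitz constant on level $l$ is therefore at most
$$C'|z|+(\tfrac12+\tfrac14)4C'|z|=4C'|z| .$$

Taking means in (16) gives (15), with $\delta_l$ the mean of $\sigma_v$ over $\mathcal B_l$. The class $v_1$ is oscillatory, and so is at least one of any two siblings. Hence $\delta_l\ge c$. □

Put $\eta_l=|\exp\Psi_l|$ and $\Phi_z=\Phi\circ(I-zP)^{-1}$.

**Lemma 5.2.** *For $2\le p\le\infty$ and $u\in\tilde V^L$,*
$$|\Phi_z(u)|\le C\Big(2^{L/p}+|z|\sum_{l=1}^L2^{l/p}\eta_l\Big)|u|_p . \tag{17}$$
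*Moreover,*
$$|\Phi(e_*)|\le C2^{-L},\qquad |\Phi_z(e_*)-\Phi(e_*)|\asymp|z|\eta_1 . \tag{18}$$

*Proof.* Adding one level at a time in the resolvent identity, we obtain
$$\Phi_z(u)=\Phi(u)+z\sum_{l=1}^L\Phi^l\big(T_l(I-zP_{>l})^{-1}u\big). \tag{19}$$
Here $\Phi^l$ is the restriction of $\Phi\circ(I-zP_{>l-1})^{-1}$ to $\tilde V^l$. Thus $\Phi^l(e_v)=\Phi(e_v)\exp\psi_v$ for $v\in\mathcal B_l$, and $\Phi^l(e_v)=0$ for the other classes of level $l$.

We first show that
$$|\Phi^l(y)|\le C2^{l/p}\eta_l|y|_p,\qquad y=\sum c_ve_v\in\tilde V^l . \tag{20}$$
We may replace $y$ by $\Pi y$. On the grid plane $x_1=\nu h_l$, form the second difference of $y$ in the direction $x_1$. Multiply it by $-(4h_l)^{-1}\exp(-i\pi\sum_{j\ge2}x_j)$, and average over the nodes of the plane. The result is
$$J_\nu=\sum_{v\in\mathcal B_l}c_v2^l\sin^2(\vartheta_v/2)\exp(i\nu\vartheta_v).$$
Its modulus is at most a constant times the mean of $|\nabla y|$ over a slab of width $2h_l$. Hence $|J_\nu|\le C2^{l/p}|y|_p$.

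Extend $\vartheta_v\mapsto\exp\psi_v$ piecewise linearly to the circle. The extension is bounded by $C\eta_l$, and so is its Lipschitz constant. By Parseval's identity and the Cauchy–Schwarz inequality, its Fourier coefficients satisfy $\sum|\alpha_\nu|\le C\eta_l$. Since $\Phi^l(y)=\gamma_l\sum\alpha_\nu J_\nu$, we obtain (20). The bound for $J_0$ on level $L$ also gives $|\Phi(u)|\le C2^{L/p}|u|_p$.

Next, let $X$ be $T_l$ or $P_{>l}$. For a cell $Q$ of level $l$,
$$\langle\nabla Xu\rangle_{2,Q}\le C\langle\nabla u\rangle_{2,7Q}.$$
For $l\ge2$ this follows from locality and (2). For $l=1$, the cube $7Q$ covers the torus. Consider the $L^p$ norm of the function that equals $\langle\nabla u\rangle_{2,Q}$ on each $Q$. Both operators are uniformly bounded in this norm. The norm is at most $|u|_p$, and it is equivalent to $|u|_p$ on $\tilde V^l$. A Neumann series therefore gives
$$|T_l(I-zP_{>l})^{-1}u|_p\le C|u|_p.$$
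Together with (19) and (20), this proves (17).

Finally, $\Phi(e_{v_l})\asymp2^{-l}$ and $\sigma_{v_l}\asymp4^{-l}$. The numbers $|e_*|_2$, $|e_{v_l}|_2$ and $a(e_*,e_{v_l})$ are positive and of order one. Since $(I-zP_{>l})^{-1}e_*\in H_{v_l}$, the $l$th term of the sum in (19), for $u=e_*$, equals
$$b_l(1+O(|z|))\exp\psi_{v_l},\qquad 0<b_l\asymp8^{-l}.$$
By Lemma 5.1, $\psi_{v_l}=\Psi_1+O(l|z|)$. The sum is therefore $(\sum b_l+O(|z|))\exp\Psi_1$, which proves (18). □

Since $\operatorname{Re}z=|z|^2\operatorname{Re}\lambda$, formula (15) shows that there are constants $\lambda_0\ge\max(1/z_0,C_0)$ and $c_3$ such that
$$\eta_l\le\eta_1\exp(-c_3(l-1)\operatorname{Re}z),\qquad 1\le l\le L+1,\quad \operatorname{Re}\lambda\ge\lambda_0 . \tag{21}$$
Let $B_\rho$ be the closed disc with diameter $[\lambda_0,\rho]$. On this disc, $\operatorname{Re}z\ge1/\rho$.

**Lemma 5.3.** *There is a constant $c_4$ with the following property. If $k\ge1$ and $3\lambda_0\le\rho\le c_4\min(p,L/k)$, then every polynomial $q$ of degree at most $k$ satisfies*
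$$|q(\lambda)|\le C\frac{|\lambda|^2}{\operatorname{Re}\lambda}\,|q(P)e_*|_p,\qquad \lambda\in B_\rho .$$

*Proof.* Let $\lambda\in B_\rho$. For small $c_4$, we have $2^{1/p}\le\exp(\frac12c_3\operatorname{Re}z)$. Also $2^{-L}\le1/L\le c_4|z|$, and $\eta_{L+1}=1$. Thus (17), (18) and (21) give
$$\eta_1\ge e^{c_3L/\rho},\qquad |\Phi_z(u)|\le C\eta_1\frac{|\lambda|}{\operatorname{Re}\lambda}|u|_p,\qquad |\Phi_z(e_*)|\ge\frac{c\eta_1}{|\lambda|}. \tag{22}$$
Put $q_\lambda(\zeta)=(q(\lambda)-q(\zeta))/(\lambda-\zeta)$. Since $q(\lambda)-q(P)=\lambda(I-zP)q_\lambda(P)$,
$$q(\lambda)\Phi_z(e_*)=\Phi_z(q(P)e_*)+\lambda\Phi(q_\lambda(P)e_*). \tag{23}$$
We estimate the last term by
$$\Phi(q_\lambda(P)e_*)=\frac1{2\pi i}\oint_{|\zeta|=A\rho}q_\lambda(\zeta)\Phi_{1/\zeta}(e_*)\frac{d\zeta}\zeta .$$
By (15) and (18), $|\Phi_{1/\zeta}(e_*)|\le C\rho^{-1}\exp(CL/(A\rho))$ on this circle. Fix the constant $A\ge2$ so large that the exponent is at most $c_3L/(2\rho)$.

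Let $M=\max_{B_\rho}|q(\lambda)|\operatorname{Re}\lambda/|\lambda|^2$. Then $|q|\le\rho M$ on $B_\rho$, and this disc has radius at least $\rho/3$. The maximum principle outside the disc gives $|q(\zeta)|\le C^k\rho M$ on the circle $|\zeta|=A\rho$. Hence $|q_\lambda(\zeta)|\le C^kM$ there.

Insert these bounds and (22) in (23), and use $\operatorname{Re}\lambda\le\rho$. We obtain
$$M\le C|q(P)e_*|_p+C^ke^{-c_3L/(2\rho)}M .$$
Since $L/\rho\ge k/c_4$, the last term is at most $M/2$ when $c_4$ is small. □

*Proof of Theorem 5.1.* Take $p_0\ge4\lambda_0/c_4$ and $\rho=c_4\varrho$. Let $q$ be the error polynomial. The function
$$\frac{q(\lambda)}{(\lambda-2\lambda_0)^2}\Big(\frac{\rho-\lambda_0}{2\lambda-\rho-\lambda_0}\Big)^k$$
is analytic outside $B_\rho$, including at infinity. On $\partial B_\rho$, the second factor has modulus one, and $|\lambda|\le3|\lambda-2\lambda_0|$. By Lemma 5.3, the function is bounded there by $C|q(P)e_*|_p$. Since $q(0)=1$, the maximum principle gives
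$$|q(P)e_*|_p\ge c\Big(\frac{\rho-\lambda_0}{\rho+\lambda_0}\Big)^k\ge ce^{-Ck/\varrho}.$$
With (14), this proves (12).

In particular, the conjugate gradient method has not terminated by step $k$. Its error polynomial therefore has $k$ zeros in $[c_0,C_0]$, so that
$$|q(\rho)|\ge(\rho/C_0-1)^k\ge(\rho/(2C_0))^k .$$
Lemma 5.3, at $\lambda=\rho$, gives $|q(P)e_*|_p\ge c(\rho/(2C_0))^{k-1}$. Since $\rho/(2C_0)\ge2\varrho/p_0$, (13) follows from (14). □

The upper and lower bounds now match.

**Theorem 5.2.** *There is a constant $\varepsilon_0$ such that, for $p_0\le p\le\infty$ and $e^{-L}\le\varepsilon\le\varepsilon_0/\min(p,L)$,*
$$k(p,\varepsilon)\asymp\min\Big\{p\log\frac1\varepsilon,\ \sqrt{L\log\frac1\varepsilon}\Big\}.$$
*The lower bound holds for all $e^{-L}\le\varepsilon\le\varepsilon_0$, and it applies to every Krylov method for the single right hand side $f=\prod_j\sin\pi x_j$.*

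*Proof.* In the first range, the number $\Lambda$ of Theorem 4.2 satisfies $\Lambda\le2\log(1/\varepsilon)\le2L$. This gives the upper bound.

Suppose now that the relative error after $k$ steps is at most $\varepsilon$. If $k>L/p_0$, the lower bound follows from $\log(1/\varepsilon)\le L$. Otherwise (12) applies, and for small $\varepsilon_0$ it gives
$$\max(k/p,\ k^2/L)\ge c\log(1/\varepsilon).\qquad\square$$

*Remark 5.1.* Let $p\ge p_0$. By (13), the relative conjugate gradient error is at least $c2^k$ for $1\le k\le L/p_0$. It therefore reaches a negative power of the mesh size before it converges. In view of (1), the number of conjugate gradient steps for a fixed small tolerance has the exact order $L$. For a fixed finite $p$, the stationary iteration of Theorem 4.1 needs only a bounded number of steps.

*Remark 5.2.* For $p=\infty$ and a fixed small $\varepsilon$, our bounds leave a gap between $\sqrt L$ and $\sqrt{L\log L}$. The proofs use uniform grids and constant coefficients through Lemma 2.2, and we make no claim for general triangulations. All statements concern exact arithmetic. We have not evaluated $p_0$, so the results do not say at which mesh size the growth in (13) becomes visible.
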